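# ON MAXIMIZING A FUNCTION WITH CONCAVE SECOND DERIVATIVES BY NEWTON'S METHOD WITH A CONSTANT STEP

Claude

*Autonomous unpublished manuscript*

**1.** Let $f$ be a concave function of $m$ variables, and let $\mathbf F=-\nabla^2f$ be positive definite. Newton's method with a constant step $\alpha>0$ iterates the mapping

$$T(\mathbf x)=\mathbf x+\alpha\,\mathbf F(\mathbf x)^{-1}\nabla f(\mathbf x).\tag{1}$$

Žáčková [12, Theorem 3] proved that for $m=1$ the classical method ($\alpha=1$), cut off at the ends of an interval, converges from every starting point if $f''$ is continuous, negative and concave. She also mentions the corresponding hypothesis for $m>1$, that $f$ has *concave second derivatives in all directions*: $\mathbf v^T\mathbf F(\mathbf x)\mathbf v$ is convex in $\mathbf x$ for every $\mathbf v$. She uses it only for searching along a line.

Two natural families satisfy this hypothesis. The first consists of the quartic polynomials which are strongly concave on the whole space $E_m$, since for them $\mathbf v^T\mathbf F(\mathbf x)\mathbf v$ is a nonnegative quadratic. The second consists of Hájek's sums of square roots of positive linear forms on a simplex [4]. We ask: *does the global convergence survive in several variables, at least when the step is shortened by a factor independent of the data?*

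The answer is different for the two families. After a short counter-example on a triangle (Sect. 2), we prove our main result in Sect. 3–5. For each $0<\alpha\le1$ there is a nonempty open set of strongly concave quartic polynomials in three variables for which (1) has an attracting cycle. The set contains a problem of linear approximation in the $\ell_4$ norm. For Hájek's functions (Sect. 6), we project the step onto the simplex in the metric $\mathbf F$. The method then converges for all positive data of full rank, in all dimensions, if and only if $\alpha\le\frac12$. Sect. 7 gives an illustration and lists the cases left open.

In one variable, Thorlund-Petersen [11] characterized global convergence on an interval. In several variables, the standard global theorem for $\alpha=1$ requires componentwise convexity of the equations and a nonnegative inverse Jacobian [10, Sect. 13.3]. Karimireddy, Stich and Jaggi [7] obtain global convergence with a constant step, but the step depends on the relative variation of the Hessian, and hence on the data. Nesterov [9] obtains linear convergence for quartic polynomials by regularizing the step.

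It is well known that (1) can fail for general strongly concave functions (see, e.g., [2, Sect. 5]), and Jarre and Toint [6] construct strictly concave functions on which it fails even with a line search. By [12], however, the one-dimensional failures of the classical method cannot have concave $f''$. The known divergence of reweighted least squares (see [1]) is a different matter: for the $\ell_4$ norm that method is (1) with $\alpha=3$, which is unstable even locally.

**2.** By a *cycle* we mean a periodic orbit which is not a fixed point. A cycle of period $N$ is *attracting* if $DT^N$ has spectral radius less than 1 at its points. It then attracts an open set of starting points.

If concavity is required on the feasible set only, cycles are easy to find.

**Theorem 1.** *Let $z=x_1+ix_2$ and $f=-\frac12|z|^2-\frac16\operatorname{Re}z^3$. For every $0<\alpha<2$ there is a triangle on which $\mathbf F$ is affine and positive definite, and whose interior contains a cycle of (1) of period three.*

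Proof. (Up to sign, scaling and rotation, $f$ is the Hénon–Heiles potential [5].) In complex notation, $\nabla f=-z-\frac12\bar z^2$ and $\mathbf F(z)d=d+\bar z\bar d$. The eigenvalues of $\mathbf F(z)$ are $1\pm|z|$. Put $\omega=e^{2\pi i/3}$. For $|z|<1$, the equation $T(z)=\omega z$ is equivalent to

$$(\alpha-1+\omega)z=-(\tfrac12\alpha-1+\bar\omega)\bar z^2 .$$

This has a solution with

$$0<|z|^2=\frac{(3-2\alpha)^2+3}{(3-\alpha)^2+3}<1 .$$

Since $f(\omega z)=f(z)$, the points $z,\omega z,\omega^2z$ form a cycle. Take a slight dilation of their convex hull. ∎

**3.** We now require concavity on the whole space. Fix $0<\alpha\le1$ and put $\varrho=1-\alpha/3$. With indices taken modulo 3, consider the polynomials

$$f(\mathbf x)=\sum_{i=1}^3\Big(x_i-\tfrac14x_i^4\Big)-\frac1\varepsilon R(\varepsilon\mathbf x),\qquad R(\mathbf u)=\sum_{i=1}^3\Big(\tfrac12u_i^2+c\,u_i^2u_{i+1}+c^2u_i^2u_{i+1}^2\Big).\tag{2}$$

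Here $\varepsilon>0$ is small, and $c$ ranges over a compact interval $\mathscr C\subset[1,\infty)$ which contains $9/\alpha^3$ in its interior and on which $c\varrho^2\alpha^2>3$. Such an interval exists because $9\varrho^2/\alpha\ge4$.

The cycle will arise as follows. A coordinate which is zero jumps to a positive value of order $1/\varepsilon$. It pushes the next coordinate first to zero and then to a negative value of order $1/\varepsilon$. Both large coordinates shrink for a long time, until the negative one lands on zero and jumps in its turn.

**Lemma 1.** *For sufficiently small $\varepsilon$ and all $c\in\mathscr C$:*

(i) *$\mathbf F(\mathbf x)\succeq\frac14\varepsilon\mathbf I$ on $E_3$;*

(ii) *$\mathbf F(\mathbf x)\succeq\varkappa(1+\|\mathbf x\|^2)\mathbf I$ on $E_3$ for some $\varkappa=\varkappa(c,\varepsilon)>0$;*

(iii) *$f$ is a constant minus a sum of fifteen fourth powers of affine functions.*

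Proof. Put $l_i=\sqrt{\varepsilon/3}\,(1+2c\varepsilon x_i)$. Expansion gives

$$-f=\frac1{16}\sum_i\big[(x_i+l_{i+1})^4+(x_i-l_{i+1})^4\big]+\sum_ih(x_i),$$

where $h(s)=\frac18s^4+\frac14\varepsilon s^2-s-\frac1{72}\varepsilon^2(1+2c\varepsilon s)^4$. For small $\varepsilon$,

$$h''(s)=\tfrac32s^2+\tfrac12\varepsilon-\tfrac23c^2\varepsilon^4(1+2c\varepsilon s)^2\ge s^2+\tfrac14\varepsilon,$$

which proves (i).

With $\sigma=2c\varepsilon\sqrt{\varepsilon/3}$, the part of $\mathbf v^T\mathbf F(\mathbf x)\mathbf v$ of degree two in $\mathbf x$ is at least

$$\tfrac34\sum_{i,\pm}(x_i\pm\sigma x_{i+1})^2(v_i\pm\sigma v_{i+1})^2+\sum_ix_i^2v_i^2 .$$

Suppose this vanishes and $x_i\ne0$. Then $v_i=0$. One of $x_i\pm\sigma x_{i+1}$ is nonzero, so $v_{i+1}=0$. One of $x_{i-1}\pm\sigma x_i$ is nonzero, so $v_{i-1}=0$. By homogeneity and compactness, (ii) therefore holds for large $\|\mathbf x\|$, and (i) covers the remaining points.

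Finally, write $h(s)+\mathrm{const}=\sum_{k=0}^4\binom4k\mu_ks^{4-k}$. We have $\mu_0>0$ and $h''=12(\mu_0s^2+2\mu_1s+\mu_2)>0$. Hence the Hankel matrix $(\mu_{j+k})_{j,k=0}^2$ is positive definite when the constant is large. By Gaussian quadrature, $\mu_k=\sum_{\nu=1}^3w_\nu\xi_\nu^k$ for $0\le k\le4$, with real $\xi_\nu$ and $w_\nu>0$. Thus $h(s)+\mathrm{const}=\sum_\nu w_\nu(s+\xi_\nu)^4$, which proves (iii). ∎

Write $\mathbf u=\varepsilon\mathbf x$, and let $R''=(R_{ij})$ be the Hessian of $R$ at $\mathbf u$. Then

$$\mathbf F=3\operatorname{diag}(x_i^2)+\varepsilon R'',$$

$$R_{ii}=1+2cu_{i+1}+2c^2(u_{i+1}^2+u_{i-1}^2)\ge\tfrac12,\qquad R_{i,i+1}=2cu_i+4c^2u_iu_{i+1}.$$

Put $\boldsymbol\Phi=\nabla f+\frac13\mathbf F\mathbf x$. The terms of degree three cancel, and we get

$$T(\mathbf x)=\varrho\mathbf x+\alpha\mathbf F^{-1}\boldsymbol\Phi,\qquad\Phi_i=1-\tfrac23u_i-\tfrac13c\,(2u_iu_{i+1}+u_{i-1}^2).\tag{3}$$

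**Lemma 2.** *Fix $M$. Suppose that $\|\mathbf u\|\le M$ and that $|x_i|\ge1/M$ for all $i$, except that one coordinate may be zero. The following estimates hold as $\varepsilon\to0$, uniformly in such $\mathbf x$ and in $c\in\mathscr C$.*

(i) *If no coordinate is zero, then*

$$T_i(\mathbf x)=\varrho x_i+\alpha\frac{\Phi_i+O(\varepsilon)}{3x_i^2},\qquad DT(\mathbf x)=\operatorname{diag}\Big(\varrho-\frac{2\alpha\Phi_i}{3x_i^3}\Big)+O(\varepsilon).$$

(ii) *If $x_j=0$, then $DT(\mathbf x)=O(1)$ and*

$$\varepsilon T_j(\mathbf x)=\alpha\frac{\Phi_j}{R_{jj}}+O(\varepsilon),\qquad T_i(\mathbf x)=\varrho x_i+\alpha\frac{\Phi_i-R_{ij}\Phi_j/R_{jj}+O(\varepsilon)}{3x_i^2}\quad(i\ne j).$$

Proof. The vector $\mathbf e=\mathbf F^{-1}\boldsymbol\Phi$ satisfies

$$3x_i^2e_i+\varepsilon(R''\mathbf e)_i=\Phi_i .$$

Lemma 1(i) gives $\varepsilon\mathbf e=O(1)$, so $e_i=O(1)$ whenever $x_i\ne0$. Consequently $\varepsilon(R''\mathbf e)_i$ is $O(\varepsilon)$ in case (i), and is $R_{ij}\varepsilon e_j+O(\varepsilon)$ in case (ii). The formulas for $T$ follow.

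Put $\mathbf d=T(\mathbf x)-\mathbf x$. Differentiating (1) and using the symmetry of third derivatives, we obtain

$$DT=(1-\alpha)\mathbf I-\mathbf F^{-1}D\mathbf F[\mathbf d],\qquad D\mathbf F[\mathbf d]=\operatorname{diag}(6x_id_i)+\varepsilon R'''(\mathbf u)[\varepsilon\mathbf d].$$

Let $\Lambda$ be diagonal, with entries $2d_i/x_i$ where $x_i\ne0$ and $0$ where $x_i=0$. Then $\operatorname{diag}(6x_id_i)=(\mathbf F-\varepsilon R'')\Lambda$, and so

$$DT=(1-\alpha)\mathbf I-\Lambda+\varepsilon\mathbf F^{-1}\big(R''\Lambda-R'''(\mathbf u)[\varepsilon\mathbf d]\big).$$

In both cases $\Lambda$, $\varepsilon\mathbf d$ and $\varepsilon\mathbf F^{-1}$ are bounded, whence $DT=O(1)$. In case (i), $\mathbf F^{-1}$ itself is bounded. The last term is then $O(\varepsilon)$, and substituting for $d_i$ completes the proof. ∎

**4.** Next we follow the orbit while the large coordinates shrink. The mapping (1) for the single function $s-\frac14s^4$ is

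$$\psi(s)=\varrho s+\frac{\alpha}{3s^2}.$$

It maps $(0,\infty)$ into itself, with $\psi(1)=1$ and $0\le\psi'(1)=1-\alpha<\varrho$. It maps $(-\infty,0)$ increasingly onto the whole line.

**Lemma 3.** *There are a number $\tau<0$ and a continuous function $\Psi$ on $(-\infty,\varrho\tau)\cup(0,\infty)$ such that*

$$\Psi(\varrho t)=\psi(\Psi(t))\quad(t<\tau\ \text{ or }\ t>0),\qquad\lim_{|t|\to\infty}\Psi(t)/t=1 .$$

*Moreover, $\Psi$ is positive on $(0,\infty)$, strictly increasing on $(-\infty,\varrho\tau)$, and $\Psi(\tau)=0$.*

Proof. In the coordinate $w=1/s$, the mapping $\psi$ becomes $\chi(w)=w/(\varrho+\frac13\alpha w^3)$, which fixes $0$ with multiplier $1/\varrho>1$. By Koenigs' linearization theorem [8, §8], there is a real analytic $K$ near $0$ with $K(0)=0$, $K'(0)=1$ and $\chi(K(w))=K(w/\varrho)$.

For large $|t|$ put $\Psi(t)=1/K(1/t)$. This function satisfies both displayed relations and is increasing on each of the two half-lines. The functional equation extends it to a positive function on $(0,\infty)$.

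Define $s_0=0$, and define $s_{j+1}<0$ by $\psi(s_{j+1})=s_j$. Since $s_{j+1}<s_j/\varrho$, we have $s_j\to-\infty$. For a large $j$, therefore, $s_j=\Psi(t_j)$ with $t_j<0$. Put $\tau=\varrho^jt_j$. Applying the functional equation $j$ times extends $\Psi$ increasingly to $(-\infty,\tau]$, with $\Psi(\tau)=0$. One further application extends it to $(-\infty,\varrho\tau)$. ∎

For $c\in\mathscr C$ put

$$a=\varrho^2\alpha,\qquad b=b(c)=\alpha\,\frac{1-\frac13c\varrho^2\alpha^2}{1+2c^2\varrho^2\alpha^2}.\tag{4}$$

By the choice of $\mathscr C$ we have $-\alpha/(6c)<b<0$. In particular, $cb^2<3$.

**Lemma 4.** *Let $n\to\infty$ through any sequence of integers. Let the parameters in (2) depend on $n$, with $c_n\to c\in\mathscr C$ and $\varepsilon_n\varrho^{-n}\to\lambda>0$, where $b/\lambda<\varrho\tau$. Let the points $\mathbf w^0=\mathbf w^0(n)$ satisfy*

$$\varepsilon_nw_1^0\to a,\qquad\varepsilon_nw^0_2\to b,\qquad w_3^0\to\zeta_0>0 .$$

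*Then*

$$T^n(\mathbf w^0)\to\big(\Psi(a/\lambda),\Psi(b/\lambda),1\big),\qquad\|DT^n(\mathbf w^0)\|\to0 .$$

Proof. Write $\mathbf w^k=T^k(\mathbf w^0)$. We treat the beginning, the middle and the end of the orbit separately.

a) For fixed $k$, Lemma 2(i) and induction give $\varepsilon_nw_1^k\to\varrho^ka$, $\varepsilon_nw_2^k\to\varrho^kb$ and $w_3^k\to\zeta_k>0$, where

$$\zeta_{k+1}=\varrho\zeta_k+(1-\varrho)\varphi_k\zeta_k^{-2},\qquad\varphi_k=1-\tfrac13cb^2\varrho^{2k}\in(0,1).$$

The weighted inequality of the means yields $\zeta_{k+1}\ge\zeta_k^{1-\alpha}\varphi_k^{\alpha/3}$. Since $\varphi_k\to1$ and $0\le1-\alpha<1$, it follows that $\liminf\zeta_k\ge1$. Hence $\zeta_{k+1}\le\varrho\zeta_k+1-\varrho+o(1)$, and so $\zeta_k\to1$.

b) Choose $0<\delta<\frac12$ so small that $|\psi'|\le\varrho$ on $[1-\delta,1+\delta]$ and $(1-2\delta)b/\lambda<\varrho\tau$. We claim that for every sufficiently large $L$, and for $n$ large depending on $L$,

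$$\Big|\frac{w_i^k}{\varrho^kw_i^0}-1\Big|\le\delta\quad(i=1,2),\qquad|w_3^k-1|\le\delta\qquad\text{for }L\le k\le n-L.\tag{5}$$

By a), this holds for $k=L$, and there the two ratios tend to 1 as $n\to\infty$. Whenever (5) holds at an index $k$, we have $|w_i^k|\ge\mathrm{const}\cdot\varrho^{k-n}$ for $i=1,2$, and $\varepsilon_n\mathbf w^k=O(\varrho^k)$. Lemma 2(i) then gives, with constants independent of $L$, $k$ and $n$,

$$w_i^{k+1}=\varrho w_i^k\big(1+O(\varrho^{3(n-k)})\big)\quad(i=1,2),\qquad w_3^{k+1}=\psi(w_3^k)+O(\varrho^k).$$

The product of the error factors accumulated since the index $L$ is $1+O(\varrho^{3L})$. Also $|w_3^{k+1}-1|\le\varrho\delta+O(\varrho^L)$. For large $L$, this proves (5) by induction.

In the same range of $k$,

$$DT(\mathbf w^k)=\operatorname{diag}\big(\varrho,\varrho,\psi'(w_3^k)\big)+O(\varrho^L),$$

so for large $L$ we have

$$\|DT(\mathbf w^k)\|\le\tfrac12(1+\varrho)<1.\tag{6}$$

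c) Put $t_1=a/\lambda$ and $t_2=b/\lambda$, so that $\varrho^{n-L}w_i^0\to\varrho^{-L}t_i$. By (5), every subsequence has a further subsequence along which $\mathbf w^{n-L}$ converges. Since $\Psi$ is continuous and $\Psi(t)/t\to1$, for large $L$ the limit can be written as

$$\big(\Psi(\varrho^{-L}t_1'),\Psi(\varrho^{-L}t_2'),y'\big),\qquad|t_i'/t_i-1|\le2\delta,\quad|y'-1|\le\delta .$$

Here $t_1'>0$ and $t_2'<\varrho\tau$, so $\Psi(\varrho^{-j}t_i')\ne0$ for $j\ge1$. Lemma 2(i) therefore applies to each of the last $L$ steps, with $\mathbf u\to0$. In the limit, each of these steps acts as $\psi$ on every coordinate. Thus, along the subsequence,

$$\mathbf w^n\to\big(\Psi(t_1'),\Psi(t_2'),y''\big),\qquad|y''-1|\le\delta .$$

As $\delta$ is arbitrarily small, the first assertion follows. Along the same subsequence, the first $L$ and the last $L$ factors of $DT^n(\mathbf w^0)$ are bounded by Lemma 2(i), and all the others satisfy (6). This gives the second assertion. ∎

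**5.** We can now close the orbit.

**Theorem 2.** *Let $0<\alpha\le1$. In the space of real polynomials of degree at most four in three variables there is a nonempty open set, depending on $\alpha$, whose members are strongly concave on $E_3$ and have an attracting cycle of (1). This set contains a polynomial of the form (2), which can be written as $\mathrm{const}-\|\mathbf A\mathbf x-\mathbf b\|_4^4$ with a $15\times3$ matrix $\mathbf A$.*

Proof. (i) *Choice of parameters.* For $y>0$ put $\gamma(y)=9\alpha^{-3}\psi(y)^2\,\psi(\psi(y))$, so that $\gamma(1)=9/\alpha^3$. Choose three compact intervals:

- $\mathscr Y\subset(0,\infty)$, with $1$ in its interior, such that $\gamma(\mathscr Y)$ lies in the interior of $\mathscr C$;
- $\mathscr T\subset(-\infty,\varrho\tau)$, with $\tau$ in its interior;
- $\mathscr Z\subset(0,\infty)$, containing in its interior all values $\Psi(at/b(c))$ with $c\in\mathscr C$ and $t\in\mathscr T$.

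For large $n$ and $(c,y,t,z)\in\mathscr B=\mathscr C\times\mathscr Y\times\mathscr T\times\mathscr Z$, set

$$\varepsilon=\varrho^n\,b(c)/t,\qquad\mathbf x^0=(0,y,z).$$

(ii) *The first three steps.* Let $\mathbf x^1=T(\mathbf x^0)$ and $\mathbf x^2=T(\mathbf x^1)$. At $\mathbf x^0$ we have $\mathbf u=O(\varepsilon)$, so Lemma 2(ii) gives

$$(\varepsilon x_1^1,\ x^1_2,\ x^1_3)=\big(\alpha,\ \psi(y),\ \psi(z)\big)+O(\varepsilon).$$

At $\mathbf x^1$ we have $\Phi_2=1-\frac13c\alpha^2+O(\varepsilon)$ and $\Phi_3=1+O(\varepsilon)$. By Lemma 2(i),

$$(\varepsilon x_1^2,\ x^2_2,\ x^2_3)=\Big(\varrho\alpha,\ \frac{\alpha^3(\gamma(y)-c)}{9\psi(y)^2},\ \psi(\psi(z))\Big)+O(\varepsilon),$$

where the superscripts on $x$ number the iterates.

Let $\tilde{\mathbf x}$ be $\mathbf x^2$ with its second coordinate replaced by zero, and put $\mathbf w^0=T(\tilde{\mathbf x})$. At $\tilde{\mathbf x}$ we have $\mathbf u=(\varrho\alpha,0,0)+O(\varepsilon)$ and $R_{23}=0$. Lemma 2(ii) and (4) give

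$$(\varepsilon w_1^0,\ \varepsilon w_2^0,\ w_3^0)=\big(a,\ b(c),\ \psi(\psi(\psi(z)))\big)+O(\varepsilon).$$

All these estimates are uniform on $\mathscr B$.

(iii) *Existence of the cycle.* With $\mathbf w^n=T^n(\mathbf w^0)$, define a continuous mapping on $\mathscr B$ by

$$G_n(c,y,t,z)=\big(x_2^2,\ w_3^n-y,\ w_2^n,\ w_1^n-z\big).$$

Lemma 4, with $\lambda=b(c)/t$, applies along every convergent sequence of points of $\mathscr B$. By compactness, $G_n$ converges uniformly to

$$G(c,y,t,z)=\Big(\frac{\alpha^3(\gamma(y)-c)}{9\psi(y)^2},\ \ 1-y,\ \ \Psi(t),\ \ \Psi\Big(\frac{at}{b(c)}\Big)-z\Big).$$

For each $k$, consider the two faces of $\mathscr B$ on which the $k$-th variable is extreme. The $k$-th component of $G$ is strictly positive on one of them and strictly negative on the other. The same holds for $G_n$ when $n$ is large. By the Poincaré–Miranda theorem, a continuous mapping with this property has a zero in $\mathscr B$.

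At such a zero, $\tilde{\mathbf x}=\mathbf x^2$, so the points constructed form a true orbit. It satisfies

$$T^{n+3}(\mathbf x^0)=(z,0,y)=S\mathbf x^0,\qquad\text{where }S(x_1,x_2,x_3)=(x_3,x_1,x_2).$$

Since $f\circ S=f$, the mappings $T$ and $S$ commute. Hence $T^{3(n+3)}(\mathbf x^0)=\mathbf x^0$. As $\mathbf x^1\ne\mathbf x^0$, the orbit is a cycle.

(iv) *Attraction.* As $n\to\infty$, the zeros just found converge to the unique zero of $G$, at which $y=1$, $c=9/\alpha^3$ and $t=\tau$. By Lemma 2, $DT$ is bounded at $\mathbf x^0$, $\mathbf x^1$ and $\mathbf x^2$. Here it matters that the small coordinates of $\mathbf x^0$ and $\mathbf x^2$ are exactly zero. By Lemma 4, $DT^n(\mathbf w^0)\to0$. Therefore

$$DT^{3(n+3)}(\mathbf x^0)=\big(S^{-1}DT^{n+3}(\mathbf x^0)\big)^3\to0,$$

and the cycle is attracting for large $n$.

Fix such an $n$. By Lemma 1(ii), all polynomials of degree at most four with sufficiently close coefficients are strongly concave on $E_3$. By the implicit function theorem, the attracting cycle persists for them. The last assertion of the theorem is Lemma 1(iii). ∎

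Adding the terms $-\frac12x_j^2$ for $4\le j\le m$ gives an attracting cycle in every dimension $m\ge3$. The cycle also survives linear constraints which hold strictly along it, under any adaptation that accepts the step (1) whenever that step is feasible.

**6.** We turn to Hájek's problem of maximizing

$$f(\mathbf p)=\sum_{h=1}^H\Big(\sum_{j=1}^Ja_{jh}p_j\Big)^{1/2}\quad\text{on}\quad\mathscr P=\Big\{\mathbf p:\ p_j\ge0,\ \sum_jp_j=1\Big\}.\tag{7}$$

We assume that all $a_{jh}>0$ and that $(a_{jh})$ has rank $J$, so that $\mathbf F$ is positive definite.

Hájek's method takes the classical step when it is feasible and otherwise truncates it coordinatewise. Žáčková [12, Sect. 6] proved convergence for $J=2$, and showed for $J=3$ that the truncation can create a false fixed point. Such fixed points disappear if one projects in the metric $\mathbf F$, that is, if one uses the standard scheme

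$$\mathbf p_{n+1}=\arg\max_{\mathbf p\in\mathscr P}\Big\{(\mathbf p-\mathbf p_n)^T\nabla f(\mathbf p_n)-\frac1{2\alpha}(\mathbf p-\mathbf p_n)^T\mathbf F(\mathbf p_n)(\mathbf p-\mathbf p_n)\Big\}.\tag{8}$$

When $\mathbf p_{n+1}$ is relatively interior to $\mathscr P$, this is the step (1) for the restriction of $f$ to the hyperplane $\sum p_j=1$.

**Theorem 3.** (i) *If $0<\alpha\le\frac12$, then for every positive matrix $(a_{jh})$ of rank $J$ and every $\mathbf p_0\in\mathscr P$, the sequence (8) converges to the maximum point of (7).*

(ii) *For every $\alpha>\frac12$ there are an integer $J$ and a positive matrix $(a_{jh})$ of rank $J$ for which (8) has a cycle in the relative interior of $\mathscr P$.*

Proof. Both parts use the identity

$$\sqrt t-\sqrt s=\frac{t-s}{2\sqrt s}-\frac{(\sqrt t-\sqrt s)^2}{2\sqrt s}.\tag{9}$$

(i) Put $\mathbf d_n=\mathbf p_{n+1}-\mathbf p_n$. The optimality condition for (8) is

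$$(\mathbf p-\mathbf p_{n+1})^T\big(\nabla f(\mathbf p_n)-\alpha^{-1}\mathbf F(\mathbf p_n)\mathbf d_n\big)\le0\qquad(\mathbf p\in\mathscr P).\tag{10}$$

Let $s_h$ and $t_h$ be the values of the $h$-th linear form at $\mathbf p_n$ and $\mathbf p_{n+1}$. Taking $\mathbf p=\mathbf p_n$ in (10) gives

$$\sum_h\frac{t_h-s_h}{2\sqrt{s_h}}\ge\sum_h\frac{(t_h-s_h)^2}{4\alpha s_h^{3/2}}.$$

Hence, by (9),

$$f(\mathbf p_{n+1})-f(\mathbf p_n)\ge\sum_h\frac{(t_h-s_h)^2}{2s_h^{3/2}}\Big[\frac1{2\alpha}-\frac{s_h}{(\sqrt{s_h}+\sqrt{t_h})^2}\Big].$$

All $s_h$ and $t_h$ lie between $\min a_{jh}$ and $\max a_{jh}$, and $1/(2\alpha)\ge1$. The brackets are therefore bounded below by a positive constant. By the rank assumption, the right-hand side is at least a positive constant times $\|\mathbf d_n\|^2$. Since $f$ is bounded, $\mathbf d_n\to0$. Passing to the limit in (10) shows that every accumulation point is the unique maximum point.

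(ii) We prescribe a symmetric cycle and solve for the weights of the terms in (7). Symmetric cycles are used in a similar spirit for the heavy-ball method in [3].

Take indices modulo $J$, and let $\mathbf e_0,\dots,\mathbf e_{J-1}$ be the unit vectors. To a positive sequence $\mathbf s=(s_0,\dots,s_{J-1})$ assign the cyclically invariant function

$$f_{\mathbf s}(\mathbf q)=\sum_{h}\Big(\sum_js_{h+j}q_j\Big)^{1/2}.$$

The $k$-th component of $2\big[\nabla f_{\mathbf s}(\mathbf e_0)-\alpha^{-1}\mathbf F_{\mathbf s}(\mathbf e_0)(\mathbf e_1-\mathbf e_0)\big]$ equals $\sum_hm_hs_{h+k}$, where

$$m_h=\frac1{\sqrt{s_h}}\Big(1-\frac{s_{h+1}-s_h}{2\alpha s_h}\Big).$$

Define $\mathbf V(\mathbf s)\in E_{J-1}$ by

$$V_k(\mathbf s)=\sum_hm_h(s_{h+k}-s_h),\qquad1\le k\le J-1 .$$

Suppose a combination $\sum_\nu w_\nu f_{\mathbf s^\nu}$ with positive weights has a definite Hessian, and that

$$\sum_\nu w_\nu\mathbf V(\mathbf s^\nu)=0.\tag{11}$$

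Then its step (1) on the hyperplane $\sum q_j=1$ takes $\mathbf e_0$ to $\mathbf e_1$. By symmetry, it takes every $\mathbf e_k$ to $\mathbf e_{k+1}$. We construct such a combination.

a) First we find a sequence for which all $V_k$ are positive. Since $\alpha>\frac12$, we can choose $0<\eta<1$ with $(1-\eta^{1/8})^2>1/(2\alpha)$. Let

$$\beta=\eta^{-1/(J-1)},\qquad s_h=\eta\beta^h\quad(0\le h\le J-1),\qquad\theta=1-\frac{\beta-1}{2\alpha}.$$

Then $m_h=\theta/\sqrt{s_h}$ for $h<J-1$, while $s_{J-1}=1$ and $m_{J-1}=\theta+(\beta-\eta)/(2\alpha)$. Summing (9) cyclically gives

$$V_k=\theta\sum_h\frac{(\sqrt{s_{h+k}}-\sqrt{s_h})^2}{\sqrt{s_h}}-\frac{\beta-\eta}{2\alpha}(1-s_{k-1}).$$

If $s_k\le\eta^{1/4}$, the term $h=J-1$ of the sum is at least $(1-\eta^{1/8})^2$. Otherwise the term $h=0$ is at least $\eta^{-1/4}(1-\eta^{3/8})^2$, which is larger. As $J\to\infty$, both $\beta$ and $\theta$ tend to 1. Thus, for large $J$ and all $k$,

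$$V_k\ge\theta(1-\eta^{1/8})^2-\frac\beta{2\alpha}>0 .$$

Fix such a $J$ and call this sequence $\mathbf s^0$. The matrix $(s^0_{h+j})$ is nonsingular, because $\sum_h(\beta\omega)^h=(\beta^J-1)/(\beta\omega-1)\ne0$ whenever $\omega^J=1$. Every positive combination containing $f_{\mathbf s^0}$ therefore has a definite Hessian.

b) Let $\mathbf r=(r_1,\dots,r_{J-1})$ be positive, and put $\mathbf s=(\delta,r_1,\dots,r_{J-1})$. As $\delta\to0$, only $m_0$ is unbounded, and

$$2\alpha r_1^{-1}\delta^{3/2}\,\mathbf V(\mathbf s)\to-\mathbf r .$$

Write $\mathbf V(\mathbf s^0)$ as a sum of $J-1$ linearly independent positive vectors $\mathbf r^\nu$, and form the corresponding sequences $\mathbf s^\nu$. For small $\delta$, the vectors $\mathbf V(\mathbf s^\nu)$, normalized as above, form a basis in which all coordinates of $-\mathbf V(\mathbf s^0)$ are close to 1. This gives (11) with positive weights.

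c) Absorb the weights under the square roots. All the linear forms remain positive on a slight dilation of the simplex about its barycentre. Let $\mathbf p$ be the barycentric coordinates of the dilated simplex. In these coordinates the function has the form (7), with a positive matrix of rank $J$, and the points $\mathbf e_k$ are relatively interior. Since (1) is affinely invariant, they form a cycle of (8). ∎

These examples also satisfy the side conditions a) and b) of [12, Sect. 6]. Each vertex is the unique maximum point of one of the linear forms, which gives a). The strictly concave function $f$ has the same value at all vertices, so its derivative from any vertex towards any other is positive, which gives b).

For $\alpha=1$, Theorem 3(ii) thus yields a cycle of Hájek's original method along which no truncation occurs. No change of the rule at the boundary can remove it.

**7.** We illustrate Theorem 2 for the classical method $\alpha=1$. The negative backward orbit of $0$ under $\psi$ begins approximately $-0.794,\ -1.434,\ -2.250,\ -3.417$, and $\tau\approx-0.6785$. As $n\to\infty$,

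$$c\to9,\qquad b\to-\tfrac1{219},\qquad\varepsilon\,(3/2)^n\to\frac1{219\,|\tau|}\approx0.00673 .$$

For large $n$, one third of the cycle is approximately

$$(0,1,66)\to\Big(\frac1\varepsilon,1,44\Big)\to\Big(\frac2{3\varepsilon},0,29\Big)\to\Big(\frac4{9\varepsilon},-\frac1{219\varepsilon},20\Big)\to\dots\to(99,-0.79,1)\to(66,0,1).$$

For a strongly concave quartic in one variable, the classical mapping satisfies $T(t)/t\to\frac23$ at infinity. It therefore maps every large symmetric interval into itself, and it converges globally by [12, Theorem 3]. Together with Theorem 2, this decides the global convergence of the classical method for strongly concave quartics in every dimension except two.

We have not decided the case of two variables, since the cubic of Theorem 1 is concave only on a disc. Nor have we treated quartics with $1<\alpha<2$, or determined the least $J$ in Theorem 3(ii).

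## References

[1] *D. Adil, R. Peng, S. Sachdeva:* Fast, provably convergent IRLS algorithm for p-norm linear regression, Advances in Neural Information Processing Systems, *32* (2019), p. 14189–14200.

[2] *A. A. Ahmadi, A. Chaudhry, J. Zhang:* Higher-order Newton methods with polynomial work per iteration, arXiv:2311.06374.

[3] *B. Goujaud, A. Taylor, A. Dieuleveut:* Provable non-accelerations of the heavy-ball method, arXiv:2307.11291.

[4] *J. Hájek:* Minimalisace nákladů při dosažení předepsané přesnosti současně u několika odhadů, Apl. mat., *7* (1962), p. 405–425.

[5] *M. Hénon, C. Heiles:* The applicability of the third integral of motion: some numerical experiments, Astron. J., *69* (1964), p. 73–79.

[6] *F. Jarre, Ph. L. Toint:* Simple examples for the failure of Newton's method with line search for strictly convex minimization, Math. Program., *158* (2016), p. 23–34.

[7] *S. P. Karimireddy, S. U. Stich, M. Jaggi:* Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients, arXiv:1806.00413.

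[8] *J. Milnor:* Dynamics in One Complex Variable, 3rd ed., Princeton 2006.

[9] *Yu. Nesterov:* Quartic regularity, arXiv:2201.04852.

[10] *J. M. Ortega, W. C. Rheinboldt:* Iterative Solution of Nonlinear Equations in Several Variables, New York 1970.

[11] *L. Thorlund-Petersen:* Global convergence of Newton's method on an interval, Math. Methods Oper. Res., *59* (2004), p. 91–110.

[12] *J. Žáčková (Dupačová):* On maximizing a concave function subject to linear constraints by Newton's method, Apl. mat., *13* (1968), p. 339–355.

## Summary

In one variable, Newton's method converges globally when the second derivative is negative and concave. For every constant step $0<\alpha\le1$, we show that it has attracting cycles on an open set of strongly concave quartic polynomials in three variables, although their second derivatives are concave in all directions. For sums of square roots of positive linear forms of full rank on a simplex, the method projected in the Hessian metric converges for all data and dimensions exactly when $0<\alpha\le\frac12$.
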